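# Least Ranks of Optimal Solutions in Lifted Semidefinite Max-Cut Relaxations

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite Programming, Max-Cut Problem, Second Lifting, Lasserre Hierarchy, Barvinok–Pataki Bound.

## Abstract

The standard semidefinite relaxation of Max-Cut on $n$ nodes always has an optimal matrix $X$ of rank at most $\sqrt{2n}$. The relaxation SDP2 of Anjos and Wolkowicz lifts $X$ to a matrix $Y$ of order about $n^2/2$, most of whose entries are not prescribed by $X$. We ask how far this freedom can be used to lower the rank of $Y$.

We answer this question up to a constant factor. Every feasible $X$ of rank at most $r$ has a lift of rank at most $r\min\{r,\sqrt n\}$. Conversely, for all $r\le n$ there is a graph with non-negative integer weights for which every optimal solution has $\operatorname{rank}X\le r$ and $\operatorname{rank}Y\ge c\,r\min\{r,\sqrt n\}$, where $c>0$ is an absolute constant. Hence the rank needed to solve SDP2 exactly is $\Theta(n^{3/2})$ in the worst case over weighted graphs. The same method gives $\Theta(n)$ for the standard relaxation with triangle inequalities, and $\Theta(n^t)$ for each fixed level $t\ge2$ of the Lasserre hierarchy. We also exhibit matrices $X$ for which the least value of $\operatorname{rank}Y-\operatorname{rank}X$ is exactly the number sought in Hurwitz's problem on sums of squares.

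## 1 Introduction

In the Max-Cut problem we are given a graph with weighted edges, and we wish to split its nodes into two classes so that the edges between the classes have the largest possible total weight. Its standard semidefinite relaxation, here called SDP1, underlies the approximation algorithm of Goemans and Williamson [10].

A useful feature of SDP1 is that it has optimal solutions of low rank. By the theorem of Barvinok [5] and Pataki [17], some optimal matrix has rank $r$ with $\binom{r+1}2\le n$. This is what allows the factorization method of Burer and Monteiro [8] to work with about $\sqrt{2n}$ columns. The bound is attained by extreme correlation matrices [12], and Bhardwaj and Narayanan [6] recently showed that it is attained even by connected unweighted graphs.

Tighter relaxations are obtained by lifting again. For these, much of the work on ranks concerns what a small rank implies. Anjos and Wolkowicz introduced the relaxation SDP2 in [3], and proved in [2] that its feasible matrices of rank at most two are convex combinations of cuts. Laurent [15] extended this to the Lasserre hierarchy [13], and Blekherman [7] obtained results of the same kind for general moment matrices.

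We look at the opposite end of the scale. The matrix $Y$ of SDP2 has about $n^4/8$ entries above the diagonal, and its projection $X$ prescribes only about $n^3/2$ of them. Section 4 of [2] raises the issue of which ranks $Y$ can have for a given rank of $X$. It is shown there that the two ranks agree when $\operatorname{rank}X\le2$, whereas $X=I_3$ forces $\operatorname{rank}Y=4$. Our question is the following.

> *How large a rank can $X$ force on $Y$, and can the optimum of a Max-Cut instance force as much?*

We show that for $\operatorname{rank}X\le r$ the answer has order $r\min\{r,\sqrt n\}$, and that Max-Cut instances attain it (Theorem 5.5). The construction applies to other relaxations as well. The table gives the least rank of an optimal solution, in the worst case over graphs on $n$ nodes with non-negative weights.

| Relaxation | Order of the matrix | Rank needed | Source |
|---|---|---|---|
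| SDP1 | $n$ | $\Theta(n^{1/2})$ | [5, 6, 17] |
| SDP1 with triangle inequalities | $n$ | $\Theta(n)$ | Corollary 5.6 |
| SDP2 | $\Theta(n^2)$ | $\Theta(n^{3/2})$ | Theorem 5.5 |
| Lasserre, fixed level $t\ge2$ | $\Theta(n^t)$ | $\Theta(n^t)$ | Theorem 5.7 |

Thus no fixed Lasserre level beyond the first can be guaranteed a saving in rank of more than a constant factor, while SDP2 always allows a saving of order $\sqrt n$. The upper bounds are trivial or follow the argument of Barvinok and Pataki. Our contribution is the lower bounds in the last three rows, which to our knowledge are new.

Section 2 fixes the notation and proves the upper bounds. Section 3 treats two families of matrices that generalize the example $I_3$. In Section 4 we construct faces of the cut polytope, of dimension of order $n^{3/2}$, on which the lift is unique. In Section 5 we turn such faces into Max-Cut instances.

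## 2 Relaxations, Lifts, and Upper Bounds

Let the nodes be $1,\dots,n$ and the weights $W_{ij}$. All our relaxations maximize
$$\sum_{i<j}W_{ij}d_{ij},\qquad d_{ij}:=\tfrac12(1-X_{ij}).$$
Max-Cut itself corresponds to the cut polytope $C_n:=\operatorname{conv}\{xx^T:x\in\{\pm1\}^n\}$. SDP1 uses the set $\mathcal E_n$ of positive semidefinite matrices with unit diagonal. We write SDP1$_\triangle$ for the relaxation over $\mathcal E_n\cap M_n$, where the metric polytope $M_n$ is given by the triangle inequalities $d_{ij}\le d_{ik}+d_{jk}$ and $d_{ij}+d_{ik}+d_{jk}\le2$.

The variable of SDP2 is a symmetric matrix $Y$ indexed by $0$ and by the unordered pairs $ij$, including the pairs $ii$. Its constraints are
$$Y\succeq0,\qquad \operatorname{diag}(Y)=(1,\dots,1)^T,\qquad Y_{0,ii}=1,\qquad Y_{ik,kj}=Y_{0,ij}\quad\text{for all }i,j,k.$$
Setting $X_{ij}:=Y_{0,ij}$, we call $Y$ a *lift* of $X$. The matrices that have a lift form a convex set $F_n$ with $C_n\subseteq F_n\subseteq\mathcal E_n\cap M_n$ [3]. For $X\in F_n$ we define
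$$\rho(X):=\min\{\operatorname{rank}Y: Y\text{ is a lift of }X\}.$$

The variable of the Lasserre relaxation LAS$_t$ is a linear functional $L$ on the forms of degree $2t$ in $x_1,\dots,x_n$, regarded as functions on $\{\pm1\}^n$. It must satisfy $L(1)=1$ and $L(g^2)\ge0$ for all forms $g$ of degree $t$, and we set $X_{ij}:=L(x_ix_j)$. The *moment matrix* of $L$ is the matrix of the quadratic form $g\mapsto L(g^2)$. For $t\ge2$ the numbers $L(x_ix_jx_kx_l)$ define a lift of $X$, so $X\in F_n$.

### 2.1 The Product Defined by a Lift

Let $\Lambda$ be the space of linear forms in $x_1,\dots,x_n$. We regard $X$ as the bilinear form on $\Lambda$ with $X(x_i,x_j)=X_{ij}$. Put
$$\mathbf 1:=x_1,\qquad p_k:=\tfrac12(x_1-x_k).$$
Then $p_1=0$, and $\mathbf 1,p_2,\dots,p_n$ is a basis of $\Lambda$. Every $X\in\mathcal E_n\cap M_n$ satisfies
$$X(p_k,p_k)=X(p_k,\mathbf 1),\qquad X(p_i-p_k,p_j-p_k)=\tfrac14(1+X_{ij}-X_{ik}-X_{jk})\ge0. \tag{2.1}$$
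In particular $X(p_i,p_j)\ge0$.

A lift $Y$ is the Gram matrix of unit vectors $v_0$ and $v_{ij}$, with $v_{ii}=v_0$. Define a symmetric, bilinear, vector-valued product on $\Lambda$ by $x_i\circ x_j:=v_{ij}$. The constraints of SDP2 give
$$\langle x_k\circ u,\,x_k\circ w\rangle=X(u,w)=\langle v_0,\,u\circ w\rangle\qquad\text{for all }k\text{ and all }u,w\in\Lambda. \tag{2.2}$$
The rank of $Y$ is the dimension of the span of all the products.

**Lemma 2.1** *Let $Y$ be a lift of $X$, and let $u,w\in\Lambda$.*

1. *If $u\in\ker X$, then $u\circ w=0$.*
2. *If $X(p_i-p_k,p_j-p_k)=0$, then $(p_i-p_k)\circ(p_j-p_k)=0$.*
3. *If $p_i+p_j-p_k\in\ker X$, then $\langle p_i\circ u,p_j\circ w\rangle+\langle p_j\circ u,p_i\circ w\rangle=0$.*

**Proof.** If $u\in\ker X$, then (2.2) gives $x_k\circ u=0$ for every $k$. This proves the first claim.

The product in the second claim equals $\frac14(v_0+v_{ij}-v_{ik}-v_{jk})$. By (2.2) its squared norm is $\frac14(1+X_{ij}-X_{ik}-X_{jk})$, which is zero.

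For the third claim, substitute $x_l=\mathbf 1-2p_l$ in (2.2) to obtain
$$2\langle p_l\circ u,p_l\circ w\rangle=\langle p_l\circ u,\mathbf 1\circ w\rangle+\langle\mathbf 1\circ u,p_l\circ w\rangle .$$
By the first claim we may replace $p_k$ by $p_i+p_j$ in the equation for $l=k$. Subtracting the equations for $l=i$ and $l=j$ gives the result. ■

### 2.2 Upper Bounds on the Rank of a Lift

The first bound below is analogous to one of Bandeira and Kunisky [4, Theorem 2.17] for LAS$_2$. The second uses the perturbation argument of [5, 17].

**Lemma 2.2** *Let $X\in F_n$ have rank $r$. Then*
$$\rho(X)\le\binom r2+1\qquad\text{and}\qquad\binom{\rho(X)}2\le n\binom r2 .$$
*In particular, $\rho(X)\le r\min\{r,\sqrt n\}$.*

**Proof.** Choose $r$ of the forms $x_i$ that span $\Lambda$ modulo $\ker X$. By Lemma 2.1, all products lie in the span of $v_0$ and the corresponding $\binom r2$ vectors $v_{ij}$.

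Now take a lift of least rank $s$, with vectors spanning $\mathbb R^s$. The symmetric bilinear forms $\Delta$ on $\mathbb R^s$ that have $v_0$ in their kernel form a space of dimension $\binom s2$. Each subspace $x_k\circ\Lambda$ has dimension $r$ and contains $v_0$, so the vanishing of $\Delta$ on it amounts to $\binom r2$ linear conditions.

If $\binom s2>n\binom r2$, then some $\Delta\ne0$ vanishes on all $n$ subspaces. Choose $\lambda$ so that $I+\lambda\Delta$ is positive semidefinite and singular. The Gram matrix of our vectors with respect to $I+\lambda\Delta$ is a lift of $X$ of smaller rank, a contradiction.

Finally, $s>r\sqrt n$ would give $s^2(1-1/s)>nr^2(1-1/r)$, contrary to the second bound. ■

### 2.3 Faces Defined by Set Systems

A *system* is a list $\mathcal A=(A_1,\dots,A_n)$ of subsets of a finite set $\Omega$, with $A_1=\emptyset$. Repetitions are allowed, and we identify sets with their indicator functions. The system defines a linear *evaluation map* $\Lambda\to\mathbb R^\Omega$ by $\mathbf 1\mapsto1$ and $p_k\mapsto A_k$. We denote its image by $U$.

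We say that $X\in\mathcal E_n\cap M_n$ *obeys* $\mathcal A$ if

- **(O1)** $X(u,u)=0$ for every $u\in\Lambda$ that evaluates to zero;
- **(O2)** $X(p_i-p_k,p_j-p_k)=0$ whenever $A_i\cap A_j\subseteq A_k\subseteq A_i\cup A_j$.

These conditions say that certain valid inequalities hold with equality, so they define a face.

If $X$ obeys $\mathcal A$, then $X$ is well defined on $U$. By Lemma 2.1, so is the product of any lift, and
$$(A_i-A_k)\circ(A_j-A_k)=0\qquad\text{whenever }A_i\cap A_j\subseteq A_k\subseteq A_i\cup A_j. \tag{2.3}$$
Taking $k=1$ shows that disjoint members of $\mathcal A$ have product zero.

Each point $P\in\Omega$ gives a cut $x_k(P)=1-2A_k(P)$. Hence each probability distribution $\mu$ on $\Omega$ gives a matrix
$$X_\mu\in C_n,\qquad X_\mu(u,w)=\sum_P\mu_P\,u(P)w(P),$$
and $X_\mu$ obeys $\mathcal A$.

## 3 Lifts of Small Rank

The equation $\rho(I_3)=4$ from [2] can be generalized in two directions. Neither is needed for the later proofs, but both show how much cancellation is possible in SDP2.

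### 3.1 Matrices Near the Identity

**Proposition 3.1** *Let $\pi\ge n$ be a prime. Every $X\in\mathcal E_n$ sufficiently close to $I_n$ has a lift of rank at most $\pi+1$.*

**Proof.** For $i\ne j$ we seek $v_{ij}=X_{ij}v_0+g_{ij}$, where the $g_{ij}$ lie in a copy of $\mathbb R^\pi$ orthogonal to $v_0$. The conditions are
$$\|g_{ij}\|^2=1-X_{ij}^2,\qquad\langle g_{ik},g_{jk}\rangle=X_{ij}-X_{ik}X_{jk}\quad(i,j,k\text{ distinct}). \tag{3.1}$$
Give the edge $ij$ the colour $i+j$ modulo $\pi$. This is a well-known acyclic edge colouring, see [1]. Indeed, adjacent edges receive different colours. Two steps along edges of colours $a$ and $b$ lead from $i$ to $i+b-a$, so a two-coloured cycle would have $2\pi>n$ edges.

For $X=I_n$, we solve (3.1) by letting $g_{ij}$ be the standard basis vector of its colour. By the implicit function theorem, it suffices to show that the gradients of the left-hand sides are linearly independent at this solution.

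A dependence consists of numbers $\lambda_e$ for the edges, and $\lambda_{ef}=\lambda_{fe}$ for pairs of adjacent edges, such that
$$2\lambda_eg_e+\sum_f\lambda_{ef}g_f=0\qquad\text{for every edge }e.$$
The coordinate of the colour of $e$ gives $\lambda_e=0$. Along a maximal two-coloured path $e_1,e_2,\dots$, the other coordinates give $\lambda_{e_1e_2}=0$ and $\lambda_{e_{s-1}e_s}+\lambda_{e_se_{s+1}}=0$. Hence all the $\lambda_{ef}$ vanish. ■

Thus $\rho(X)\le n+o(n)$ on a set of full dimension. A superlinear lower bound therefore cannot come from counting the parameters of low-rank lifts.

### 3.2 Rank Gaps and Sums of Squares Formulas

Let $a*b$ be the least $s$ for which there is a bilinear map $\varphi:\mathbb R^a\times\mathbb R^b\to\mathbb R^s$ with $\|\varphi(\alpha,\beta)\|=\|\alpha\|\,\|\beta\|$. Determining $a*b$ is Hurwitz's problem, see [18].

**Theorem 3.2** *Let $a,b\ge1$ and $\Omega=\{0,\dots,a\}\times\{0,\dots,b\}$. Let $\mathcal A$ consist of $\emptyset$, the rows, the columns, the unions of two rows, and the unions of two columns. If $X=X_\mu$ with $\mu$ uniform, then $\operatorname{rank}X=a+b+1$ and*
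$$\rho(X)=\operatorname{rank}X+a*b .$$

**Proof.** Let $A$ and $B$ be the spaces of functions of the first and of the second coordinate. Let $A^\circ$ and $B^\circ$ be their subspaces of mean zero. With $X$ as inner product, $U=\mathbb R\oplus A^\circ\oplus B^\circ$ is an orthogonal sum, so $\operatorname{rank}X=a+b+1$.

Take any lift. Distinct rows have product zero and the rows sum to $1$. Hence $\alpha\circ\alpha'=\mathbf 1\circ(\alpha\alpha')$ for $\alpha,\alpha'\in A$, and likewise for $B$. All products therefore lie in the span of $\mathbf 1\circ U$ and $A^\circ\circ B^\circ$.

For distinct rows $R$ and $R'$, Lemma 2.1 gives
$$\langle R\circ u,R'\circ w\rangle+\langle R'\circ u,R\circ w\rangle=0. \tag{3.2}$$
Taking $u=R$ yields $\langle\mathbf 1\circ R,R'\circ w\rangle=0$. It then follows from (2.2) that $\langle\mathbf 1\circ R,R\circ w\rangle=X(R,w)$. By linearity,
$$\langle\mathbf 1\circ\alpha',\alpha\circ w\rangle=X(\alpha\alpha',w)\qquad(\alpha,\alpha'\in A,\ w\in U), \tag{3.3}$$
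and the same holds with $B$ in place of $A$. Hence $A^\circ\circ B^\circ$ is orthogonal to $\mathbf 1\circ U$.

For $\beta\in B$, equation (3.2) with $u=w=\beta$ shows that the vectors $R\circ\beta$ are pairwise orthogonal. Using (3.3) for $B$,
$$\|R\circ\beta\|^2=\langle\mathbf 1\circ\beta,\beta\circ R\rangle=X(\beta^2,R)=\frac{\|\beta\|^2}{a+1}.$$
So $\|\alpha\circ\beta\|=\|\alpha\|\,\|\beta\|$, and $A^\circ\circ B^\circ$ spans at least $a*b$ dimensions. This proves the lower bound.

Conversely, let $\varphi:A^\circ\times B^\circ\to\mathbb R^{a*b}$ be as in the definition. Define a symmetric product with values in $U\oplus\mathbb R^{a*b}$ by pointwise multiplication on $A\times A$ and on $B\times B$, and by $\varphi$ on $A^\circ\times B^\circ$.

Each $x_k$ evaluates to a $\pm1$ function $x$ of one coordinate, say $x=\bar x+x^\circ$ with $\bar x\in\mathbb R$ and $x^\circ\in A^\circ$. Then $x\circ x=1$. For $\alpha\in A$ and $\beta\in B^\circ$,
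$$\|x\circ(\alpha+\beta)\|^2=\|x\alpha\|^2+\bar x^2\|\beta\|^2+\|x^\circ\|^2\|\beta\|^2=\|\alpha+\beta\|^2 .$$
By polarization, the vectors $v_0=1$ and $v_{ij}=x_i\circ x_j$ define a lift of $X$. ■

For $a=b=1$ the matrix $X$ is $I_3$, up to signs and repeated nodes, and we recover the example of [2]. For $a=b=2,4,8$, the complex numbers, the quaternions and the octonions give the least gaps $2,4,8$. The lift obtained by mixing the cuts of $\Omega$ has gap $4,16,64$.

## 4 Ranks on a Large Simplicial Face of $C_n$

We now add diagonals to the grid, which rules out the cancellation seen in Theorem 3.2. We also stack many grids, so that they share the unions of two rows or two columns.

Let $m\ge1$ and $q\ge4$, and let
$$\Omega=\{(h,a,b):1\le h\le m,\ 0\le a,b\le q-1\}.$$
The points with a given $h$ form a *layer*. Within each layer we define, for all integers $s$, the *half-planes*
$$\alpha_s=\{a\ge s\},\qquad\beta_s=\{b\ge s\},\qquad\gamma_s=\{a+b\ge s\},$$
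and the *lines*
$$R_s=\alpha_s-\alpha_{s+1},\qquad V_s=\beta_s-\beta_{s+1},\qquad D_s=\gamma_s-\gamma_{s+1}.$$
These lines are the rows, columns and diagonals of the layer. A layer has $4q-3$ non-empty half-planes. The *slabs* $S_s=\{b=s\}$ and $T_s=\{a=s\}$, for $0\le s<q$, run through all the layers.

Let the system $\mathcal G$ consist of $\emptyset$, the non-empty half-planes and rows of all layers, the slabs, and the unions of two parallel slabs. Its length $n_0$ and its space $U$ satisfy
$$n_0=1+m(5q-3)+q^2+q,\qquad\dim U\le m(4q-3). \tag{4.1}$$
The lines span $U$.

In the next two lemmas, $X$ obeys $\mathcal G$ and $Y$ is a lift of $X$. For $P\in\Omega$ we put $e_P:=R\circ V$, where $R$ and $V$ are the row and the column through $P$. The key step in the first lemma uses the relation among three half-planes with concurrent boundaries, familiar from the work of Varchenko and Gelfand [19].

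**Lemma 4.1** *For all $u,w\in U$,*
$$u\circ w=\sum_{P\in\Omega}u(P)\,w(P)\,e_P .$$

**Proof.** It suffices to consider two lines. Half-planes in different layers are disjoint, so lines in different layers have product zero. We may therefore work in one layer.

For $s\le s'$, apply (2.3) with $(A_i,A_j,A_k)=(\emptyset,\alpha_s,\alpha_{s'})$. This gives $\alpha_s\circ\alpha_{s'}=\alpha_{s'}\circ\alpha_{s'}$. Hence $R_s\circ\alpha_{s'}=0$ for $s<s'$, and distinct rows have product zero. The same holds for columns and for diagonals.

For all integers $a,b$ and for $c\in\{a+b-1,a+b\}$, we have $\alpha_a\cap\beta_b\subseteq\gamma_c\subseteq\alpha_a\cup\beta_b$. By (2.3),
$$(\alpha_a-\gamma_{a+b})\circ(\beta_b-\gamma_{a+b})=0=(\alpha_a-\gamma_{a+b})\circ(\beta_{b+1}-\gamma_{a+b}).$$
Subtracting gives $(\alpha_a-\gamma_{a+b})\circ V_b=0$. Taking the difference of this equation for $a$ and $a+1$, and then using the symmetry between rows and columns, we obtain
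$$D_{a+b}\circ V_b=R_a\circ V_b=R_a\circ D_{a+b}\qquad\text{for all integers }a,b.$$
So two non-parallel lines have product $e_P$ if they meet in a point $P\in\Omega$, and product zero otherwise.

Finally, let $\ell$ be a line. Writing the layer as the sum of the lines parallel to $\ell$ shows that $\ell\circ\ell$ is the product of $\ell$ with the layer. Writing the layer as a sum of lines in another direction then gives $\ell\circ\ell=\sum_{P\in\ell}e_P$. ■

**Lemma 4.2** *The vectors $e_P$ are pairwise orthogonal.*

**Proof.** Let $P=(h,a,b)$ and $Q=(h',a',b')$ be distinct.

*Case 1: $b\ne b'$.* Put $d=b'-b$. For $0\le s<q$, consider the function $u_s=R_s-D_{s+b'}$ in layer $h$. It vanishes on $S_{b'}$. On $S_b$ it equals $1$ at $(h,s,b)$, equals $-1$ at $(h,s+d,b)$ if that point exists, and is zero elsewhere.

Let $u=u_a+u_{a+d}+u_{a+2d}+\cdots$, continued as long as the index stays in $\{0,\dots,q-1\}$. Then $u$ vanishes on $S_{b'}$, and on $S_b$ it is the indicator of $P$. Let $w$ be the row through $Q$. By Lemma 4.1,
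$$S_b\circ u=e_P,\qquad S_{b'}\circ u=0,\qquad S_{b'}\circ w=e_Q .$$
Since $S_b\cup S_{b'}$ belongs to $\mathcal G$, the third part of Lemma 2.1 gives $\langle e_P,e_Q\rangle=0$.

*Case 2: $a\ne a'$.* Exchange rows with columns, and use the slabs $T_a$ and $T_{a'}$.

*Case 3: $(a,b)=(a',b')$ and $h\ne h'$.* Let $R$ be the row through $P$ and $V$ the column through $Q$. Then $R\circ V=0$, so by (2.2) and Lemma 4.1,
$$0=\langle\mathbf 1\circ R,\mathbf 1\circ V\rangle=\sum_{P'\in R}\sum_{Q'\in V}\langle e_{P'},e_{Q'}\rangle .$$
By the first two cases, the only term that can be non-zero is $\langle e_P,e_Q\rangle$. ■

Theorem 3.14 of [2] says that for $n=3$ the rank of $Y$ exceeds by one the dimension of the smallest face containing $X$. The next theorem shows that the same rule holds on our face.

**Theorem 4.3** *Let $n=n_0$. The matrices in $F_n$ that obey $\mathcal G$ are exactly the matrices $X_\mu$. They form a simplex with $mq^2$ vertices, which is a face of both $F_n$ and $C_n$. Each $X_\mu$ has exactly one lift $Y$, and*
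$$\operatorname{rank}Y=|\operatorname{supp}\mu|=1+\dim(\text{smallest face of }C_n\text{ containing }X_\mu).$$

**Proof.** Let $X$ obey $\mathcal G$ and let $Y$ be a lift. By Lemma 4.1,
$$v_0=\sum_Pe_P,\qquad v_{ij}=\sum_Px_i(P)x_j(P)\,e_P .$$
By Lemma 4.2, the numbers $\mu_P:=\|e_P\|^2$ sum to one, $X=X_\mu$, and $Y$ is determined by $\mu$. The products span the same space as the $e_P$, so $\operatorname{rank}Y=|\operatorname{supp}\mu|$.

If $R$ and $V$ are the row and column through $P$, then $\mu_P=X_\mu(R,V)$. So $X$ determines $\mu$. Hence the lift is unique and the matrices $X_\mu$ form a simplex. This simplex is a face of $F_n$ contained in $C_n$, and therefore a face of $C_n$. ■

For $m=q$ we have $n_0\le6q^2$, so in the relative interior of the simplex $\rho(X)=q^3\ge(n_0/6)^{3/2}$.

## 5 Ranks of Optimal Solutions

Theorem 4.3 does not yet give a lower bound for optimization, because a linear function on the simplex is maximized at a vertex. We shall add nodes whose constraints can be met only when $\mu$ has large support.

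### 5.1 Constructing the Instances

Let $\mathcal A$ be any system, of length $n_0$, and let $t\ge2$. Write $U^d$ for the span of the pointwise products of $d$ elements of $U$, with $U^0$ the constants.

Let $f_1,\dots,f_J\in U$ be integer combinations of $1$ and the sets of $\mathcal A$, with values in $\{0,\dots,t\}$. We call them *$t$-admissible* if, for all integers $k_j\ge0$ with $K:=\sum_jk_j\le t$, no non-zero element of $U^{t-K}$ vanishes on
$$\{P\in\Omega:f_j(P)\ge k_j\text{ for all }j\}. \tag{5.1}$$

For each $j$ we add $2t$ new nodes, so that there are $n_1=n_0+2tJ$ nodes in all. We denote the forms $p_k$ of the new nodes by $y_{j1},\dots,y_{j,2t}$, and their sum by $\sigma_j$. Given $\varepsilon>0$, we call $X\in\mathcal E_{n_1}\cap M_{n_1}$ *tight* if its restriction to the first $n_0$ nodes obeys $\mathcal A$ and
$$z_j:=\sigma_j-f_j+\varepsilon\mathbf 1\in\ker X,\qquad j=1,\dots,J. \tag{5.2}$$
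Here $f_j$ stands for a fixed integer form that evaluates to it.

For $0<\varepsilon<1$ no cut is tight. To show that tight matrices exist, we attach to each point of $\Omega$ a product of the knapsack functionals of Grigoriev [11]; see also Laurent [14]. As in [16], we analyse these functionals by a decomposition due to Blekherman.

Consider the cube $\{0,1\}^{2t}$ with coordinates $y_i$, and put $\sigma=\sum_iy_i$. For $0\le k\le t$, let $\mathcal H_k$ be the span of the products of $k$ differences $y_i-y_{i'}$ on disjoint pairs of indices. Put
$$\kappa_k(s):=\prod_{i=0}^{k-1}(s-i)(2t-s-i).$$

**Theorem 5.1** *(See Filmus and Mossel [9]: Section 6.1 for part 1; Theorems 3.6 and 3.10 and Lemmas 3.7 and 3.12 for part 2.)*

1. *On the cube, every polynomial of degree $d\le t$ is a linear combination of functions $\sigma^l\psi$ with $\psi\in\mathcal H_k$ and $k+l\le d$.*
2. *There are bases of $\mathcal H_0,\dots,\mathcal H_t$ with the following property. Under the uniform distribution on any slice $\sigma=s$, $s\in\{0,\dots,2t\}$, distinct basis elements are orthogonal, and those in $\mathcal H_k$ have mean square $\kappa_k(s)$.*

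**Lemma 5.2** *If $f_1,\dots,f_J$ are $t$-admissible, then for all sufficiently small $\varepsilon>0$ the relaxation LAS$_t$ has a feasible solution whose matrix $X$ is tight.*

**Proof.** Let $\lambda_0,\dots,\lambda_{2t}$ be the Lagrange interpolation polynomials for the points $0,\dots,2t$. For real $\tau$, let $\nu_\tau$ be the signed measure on the cube that spreads mass $\lambda_s(\tau)$ uniformly over the slice $\sigma=s$. Its total mass is one.

Let $\psi\in\mathcal H_k$ and $\psi'\ne\psi$ be basis elements, and let $G$ be a polynomial in one variable. By Theorem 5.1,
$$\int G(\sigma)\psi\psi'\,d\nu_\tau=0,\qquad\text{and}\qquad\int G(\sigma)\psi^2\,d\nu_\tau=G(\tau)\kappa_k(\tau)\ \text{ if }\deg G+2k\le2t. \tag{5.3}$$

Regard the $x_k$ as $\pm1$ functions on $\Omega\times(\{0,1\}^{2t})^J$. Let $L$ be integration against the following signed measure. The point $P$ is uniform on $\Omega$, and given $P$ we take the product of the measures $\nu_{\tau_j(P)}$, where $\tau_j:=f_j-\varepsilon$. Then $L(1)=1$.

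By Theorem 5.1, a form $g$ of degree $t$ can be written as
$$g=\sum_{\psi=(\psi_1,\dots,\psi_J)}g_\psi(P,\sigma_1,\dots,\sigma_J)\,\psi_1(y_1)\cdots\psi_J(y_J).$$
Here $\psi_j$ is a basis element of some $\mathcal H_{k_j}$, and $K=\sum_jk_j\le t$. The coefficient $g_\psi$ is a polynomial of degree at most $t-K$ in the $\sigma_j$ and the elements of $U$. Applying (5.3) in each factor gives
$$L(g^2)=\sum_\psi\frac1{|\Omega|}\sum_{P\in\Omega}u_\psi(P)^2\prod_j\kappa_{k_j}(\tau_j(P)), \tag{5.4}$$
where the function $u_\psi(P):=g_\psi(P,\tau_1(P),\dots,\tau_J(P))$ belongs to $U^{t-K}$.

For $\varepsilon=0$, the product over $j$ in (5.4) is positive on the set (5.1) and zero elsewhere. By admissibility, each inner sum is then a positive definite quadratic form in $u_\psi\in U^{t-K}$. There are finitely many such forms, so they all remain positive definite for small $\varepsilon>0$. Hence $L$ is feasible.

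Equation (5.4) with $g=z_j\mathbf 1^{t-1}$ gives $X(z_j,z_j)=0$. On the first $n_0$ nodes, $X$ equals $X_\mu$ with $\mu$ uniform. So $X$ is tight. ■

From now on $\varepsilon\in(0,1)$ is a rational number for which Lemma 5.2 holds.

**Lemma 5.3** *Let $f_1,\dots,f_J$ be $t$-admissible and let $n\ge2n_1$. There is a graph on $n$ nodes with non-negative integer weights such that, in every optimal solution of SDP1$_\triangle$, SDP2 or LAS$_t$, the matrix $X$ is tight on the first $n_1$ nodes and $\operatorname{rank}X\le\dim U+2tJ$.*

**Proof.** Let $\Phi(X)$ be the sum of the following terms:

- $X(u,u)$, for $u$ in a rational basis of the kernel of the evaluation map;
- $X(z_j,z_j)$, for $j=1,\dots,J$;
- the left-hand sides of the equations (O2).

On $\mathcal E_{n_1}\cap M_{n_1}$ we have $\Phi\ge0$, with equality exactly at the tight matrices. After multiplying $\Phi$ by a positive integer, we can write $-\Phi=\text{const}+\sum_{i<j}W_{ij}d_{ij}$ with integers $W_{ij}$.

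To remove the negative weights, give each node $i$ a twin $i'$, joined to $i$ by an edge of weight $1+\sum_{k<l}|W_{kl}|$. Replace each edge $ij$ with $i<j$ and $W_{ij}<0$ by an edge $i'j$ of weight $|W_{ij}|$. Join each of the remaining $n-2n_1$ nodes $l$ to node $1$ by an edge of weight one.

The triangle inequalities give $d_{i'j}\le(1-d_{ij})+(1-d_{ii'})$. Hence, for a constant $W_0$, the new objective is at most
$$W_0-\Phi(X)-\sum_i(1-d_{ii'})-\sum_l(1-d_{1l}).$$
The value $W_0$ is attained in all three relaxations, by extending the solution of Lemma 5.2 with $x_{i'}=-x_i$ and $x_l=-x_1$.

So every optimal solution has $\Phi(X)=0$ and $d_{ii'}=d_{1l}=1$. The rows of $X$ for the added nodes are then negatives of earlier rows, and the rank bound follows from (O1). ■

Restricting a feasible solution to the first $n_1$ nodes preserves feasibility and passes to a principal submatrix. It therefore remains to bound from below the ranks of solutions on $n_1$ nodes with $X$ tight.

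### 5.2 The Rank Needed for SDP2

Take $t=2$ and the system $\mathcal G$ of Section 4. Put $Z=T_0+T_1+T_{q-1}$, and call a non-empty row *inner* if it is disjoint from $Z$. We use the following $J=m(q-3)+q$ functions:
$$1+R\quad(R\text{ an inner row}),\qquad Z+S_b\quad(0\le b<q). \tag{5.5}$$
The first family forces mass onto every inner row. The second spreads this mass along the row.

**Lemma 5.4** *The functions (5.5) are $2$-admissible. If $X$ is tight, then $X(R,R)>0$ and $X(R,S_b)>0$ for every inner row $R$ and every $b$.*

**Proof.** The admissibility condition is trivial for $K=0$. For $K=2$ it asks that the sets (5.1) be non-empty. This holds because each function takes the value $2$, and all of them are positive on $Z$.

For $K=1$ we must show that $u\in U$ is zero if it vanishes on $Z$ and on one of the slabs $S_0,\dots,S_{q-1}$. In a given layer, write $u(a,b)=g_1(a)+g_2(b)+g_3(a+b)$. Comparing rows $0$ and $1$ shows that $g_3$ has constant increments on $\{0,\dots,q\}$. Comparing rows $0$ and $q-1$ shows that it has the same increments on $\{q-1,\dots,2q-2\}$. So $g_3$ is affine, and $u$ is a function of $a$ plus a function of $b$. Since it vanishes on a row and on a column, it is zero.

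Now let $X$ be tight, and suppose $X(R,R)=0$ for an inner row $R$. Let $j$ be the index of $1+R$. By (5.2), $\sigma_j$ equals $(1-\varepsilon)\mathbf 1$ modulo $\ker X$. Then (2.1) gives
$$(1-\varepsilon)^2=X(\sigma_j,\sigma_j)\ge\sum_iX(y_{ji},y_{ji})=X(\sigma_j,\mathbf 1)=1-\varepsilon,$$
which is false. Hence $X(R,R)>0$.

Next let $j$ be the index of $Z+S_b$. By (O2) we have $X(R,Z)=0$. So (2.1) and (5.2) give
$$0\le X(R,\sigma_j)=X(R,S_b)-\varepsilon X(R,R),$$
and $X(R,S_b)>0$. ■

We can now answer the question of the Introduction.

**Theorem 5.5** *There is an absolute constant $c>0$ such that the following hold for all integers $1\le r\le n$.*

1. *For any weighted graph on $n$ nodes, if SDP2 has an optimal solution with $\operatorname{rank}X\le r$, then it has one with $\operatorname{rank}Y\le r\min\{r,\sqrt n\}$.*
2. *There is a graph on $n$ nodes with non-negative integer weights for which every optimal solution of SDP2 satisfies*
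$$\operatorname{rank}X\le r\qquad\text{and}\qquad\operatorname{rank}Y\ge c\,r\min\{r,\sqrt n\}.$$

*In particular, SDP2 always has an optimal solution of rank at most $n^{3/2}$, and for some weighted graphs it has none of rank below $c\,n^{3/2}$.*

**Proof.** The objective depends only on $X$, so the first part follows from Lemma 2.2.

For the second part, put $s=\min\{r,\sqrt n\}$. If $s<144$, then $rs<144^3$. In this case a path with unit weights will do, since its optimal $X$ has rank one and we may take $c\le144^{-3}$.

Otherwise let $q=\lfloor s/24\rfloor\ge6$ and $m=\lfloor r/(24q)\rfloor\ge1$. Then $q\ge s/48$ and $r/48\le mq\le r/24$. By (4.1),
$$2n_1=2(n_0+4J)\le18mq+4q^2\le n,\qquad\dim U+4J\le12mq\le r .$$
Take the graph given by Lemma 5.3 for the functions (5.5), and any optimal $Y$. Then $\operatorname{rank}X\le r$, and Lemmas 4.1 and 4.2 apply on the first $n_0$ nodes.

If $P$ is the point where an inner row $R$ meets $S_b$, then by Lemma 5.4,
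$$\langle v_0,e_P\rangle=\langle v_0,R\circ S_b\rangle=X(R,S_b)>0.$$
These vectors $e_P$ are therefore non-zero, and they are pairwise orthogonal. Hence
$$\operatorname{rank}Y\ge mq(q-3)\ge\frac r{48}\cdot\frac s{96}.\qquad■$$

**Corollary 5.6** *For every $n\ge144^2$ there is a graph on $n$ nodes with non-negative integer weights for which every optimal solution of SDP1$_\triangle$ has rank at least $n/96$.*

**Proof.** Use the graph of Theorem 5.5 with $r=n$. By Lemma 5.3, every optimal $X$ is tight on the first $n_1$ nodes. The inner rows are pairwise $X$-orthogonal by (O2), and $X(R,R)>0$ by Lemma 5.4. So $\operatorname{rank}X\ge m(q-3)\ge mq/2\ge n/96$. ■

### 5.3 The Rank Needed for the Lasserre Relaxations

In LAS$_t$, the orthogonality of Lemma 4.2 follows from the symmetries of the moment matrix. A much smaller system is therefore enough.

**Theorem 5.7** *Let $t\ge2$, $q\ge3t$ and $n\ge6tq+2$. There is a graph on $n$ nodes with non-negative integer weights for which every optimal moment matrix of LAS$_t$ has rank at least*
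$$q(q-1)\cdots(q-t+1).$$
*Hence, for fixed $t\ge2$, the least rank of an optimal moment matrix is $\Theta(n^t)$ in the worst case.*

**Proof.** Let $\Omega=\{1,\dots,q\}^t$, and let the system consist of $\emptyset$ and the $tq$ slabs $S_{i,s}=\{P_i=s\}$. For $s=1,\dots,q$, let $f_s=\sum_iS_{i,s}$ count the coordinates equal to $s$. Then $n_1=1+3tq$.

We first check that the $f_s$ are $t$-admissible. A non-zero $u\in U^{t-K}$ can be written as $\sum_{|I|\le t-K}u_I$, where $u_I$ depends only on the coordinates in $I$ and has mean zero in each of them. Choose $I$ maximal with $u_I\ne0$. There are at least $K$ coordinates outside $I$. Fix them so that at least $k_s$ of them equal $s$, for every $s$. All the resulting points lie in the set (5.1). On these points, $u$ equals $u_I$ plus functions of proper subsets of $I$. The latter are orthogonal to $u_I$, so $u$ does not vanish identically there.

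By Lemma 5.3, it remains to consider a feasible $L$ on $n_1$ nodes with $X$ tight. Setting $x_1=1$, we regard $L$ as a functional on polynomials of degree at most $2t$ in the $0/1$ variables $p_k$. Every monomial equals its own square, so $L$ is non-negative on monomials of degree at most $t$. By the Cauchy–Schwarz inequality,
$$L(g^2)=0\ \Longrightarrow\ L(gg')=0\qquad(\deg g,\deg g'\le t). \tag{5.6}$$
This applies to $g=z_s$ and to $g=1-\sum_sS_{i,s}$.

Let $S$ and $S'$ be distinct parallel slabs. By (O2), (5.6) applies to $g=SS'$. It follows that $L(g^2)=L(g)=0$ for every monomial $g$ of degree at most $t$ containing $SS'$. A second use of (5.6) shows that $L$ vanishes on every monomial of degree at most $2t$ containing $SS'$.

Put $\delta_P=\prod_iS_{i,P_i}$ and $\mu_P=L(\delta_P)=L(\delta_P^2)\ge0$. By the preceding remarks, $\sum_P\mu_P=1$, and $L(\delta_P\delta_Q)=0$ for $P\ne Q$. So the moment matrix has rank at least $|\operatorname{supp}\mu|$.

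Suppose $\mu_P>0$. Choose a coordinate $i$ and a value $s$ different from $P_{i'}$ for all $i'\ne i$. Let $P'$ be obtained from $P$ by replacing $P_i$ with $s$, and put $\ell=\prod_{i'\ne i}S_{i',P_{i'}}$. Then $L(\ell)=\sum_{s'}L(S_{i,s'}\ell)\ge\mu_P$, and
$$0\le L(\sigma_s\ell)=L(f_s\ell)-\varepsilon L(\ell)=\mu_{P'}-\varepsilon L(\ell).$$
Hence $\mu_{P'}>0$.

Finally, let $Q$ be any point with distinct coordinates, and let $P\in\operatorname{supp}\mu$. Since $q\ge3t$, there are $t$ distinct values that occur in neither $P$ nor $Q$. Replace the coordinates of $P$ by these values one at a time, and then by the coordinates of $Q$. Each step is of the kind just considered, so $\mu_Q>0$. This gives the stated bound.

For the last claim, take $q=\lfloor(n-2)/(6t)\rfloor$ and note that the moment matrix has order at most $n^t$. ■

These lower bounds do not depend on an exact choice of weights. In each case, the feasible matrices of rank below the bound form a compact set containing no optimal solution. Their objective values are therefore bounded away from the optimum, and the lower bound holds for all sufficiently close weights as well.

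## 6 Conclusion

We have determined, up to a constant factor, the rank that the second lifting may require. For a projection of rank at most $r$ it is $r\min\{r,\sqrt n\}$, and this order is forced by the optimal solutions of Max-Cut instances with non-negative integer weights. The worst-case exponents for SDP1, SDP1$_\triangle$, SDP2 and LAS$_2$ are thus $\frac12$, $1$, $\frac32$ and $2$.

Our lower bounds concern exact optima of weighted instances, and we have not optimized the constants. We do not know whether unweighted graphs force the same orders, as they do for SDP1 [6].
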